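\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\LARGE \bf A Short Proof of the Equilibrium Characterization\\
for Timely Persuasion with Opposing Senders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gundogan and Bastopcu recently determined all pure-strategy equilibrium outcomes of a Stackelberg game in which two opposing senders report truthfully on a binary Markov source at budgeted Poisson rates. The receiver either holds the last report or keeps a default estimate that favors the leader, and it follows the reports when indifferent. We give a shorter, self-contained proof of their theorem, including both budget thresholds, uniqueness, and all ties. A flow balance shows that the ratio of the senders' payoffs factors into one function of each aggregate reporting rate. When the follower can persuade the receiver unaided, the leader's objective is then the larger of two monotone terms. One is maximized only by silence and the other only by spending the whole budget on the leader's preferred state. Comparing the two maxima gives both thresholds, and no differentiation is needed. The same balance equations also yield their theorem on the receiver's gain from competition.
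\end{abstract}

\section{Introduction}

A receiver that trusts its most recent status update can be influenced by a sender that never lies, because the sender decides which news travels quickly. Gundogan and Bastopcu~\cite{GB-two} showed that competition between two such senders has an all-or-nothing form. If the second mover can persuade the receiver unaided, then the first mover either sends nothing or spends its entire budget on the state it prefers, and two explicit thresholds decide between these options. We ask why these are the only two candidates, and whether the thresholds can be found without working through the full payoff formulas.

We keep the game of~\cite{GB-two} unchanged. The source is a binary continuous-time Markov chain (CTMC), and each sender divides a budget between two Poisson reporting rates, one for each state. Sender~2 wants the estimate to be~$0$ and commits first. Sender~1 wants it to be~$1$ and commits second. The receiver then chooses between a zero-order-hold (ZOH) estimator and its best constant estimate, which is assumed to be~$0$. All results below concern pure strategies, these two estimators, and the tie-breaking rule of~\cite{GB-two}.

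The model combines Bayesian persuasion~\cite{KG}, particularly its dynamic form~\cite{Ely}, with the tracking of a binary source at state-dependent rates~\cite{BU}. Competition among senders who design signals is studied in~\cite{GK,LN}. The single-sender timing game was solved in~\cite{GB-one}, and a version with gossiping receivers is treated in~\cite{TBG}. Both papers establish monotonicity of the sender's payoff by differentiation.

The only earlier proof of the two-sender theorem that we know is the original one. It takes from~\cite{GB-one} the explicit stationary distribution of a four-state chain and the signs of two partial derivatives. After finding the follower's best response, it eliminates the leader's state-$1$ rate, shows that the remaining piecewise payoff rises and then falls, and treats small leader budgets separately. It then compares the two endpoint payoffs by cross-multiplying and expanding.

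Two identities replace these steps and answer our two questions. The first,~\eqref{eq:odds}, factors the ratio of the senders' payoffs. It makes monotonicity immediate and isolates the leader's budget on one side of the final comparison. The second,~\eqref{eq:max}, writes the leader's objective on its whole policy set as a maximum of two terms, each with an evident unique maximizer. Theorems~\ref{thm:eq} and~\ref{thm:gain} are due to~\cite{GB-two}, as are the backward-induction scheme, the follower's best response, and the argument for small follower budgets. The participation threshold is from~\cite{GB-one}, and balancing flow across a cut is a standard device~\cite{Kelly}. Our contribution is the route through the two identities. We prove everything that we use from~\cite{GB-two,GB-one}.

\section{System Model and Problem Formulation}

The source $x(t)\in\{0,1\}$ jumps from $0$ to $1$ at rate $\lambda>0$ and back at rate $\mu>0$. With $\Lambda:=\lambda+\mu$, its stationary probabilities are $\pi_0=\mu/\Lambda$ and $\pi_1=\lambda/\Lambda$. Sender $j\in\{1,2\}$ has a budget $R_j\geq0$ and picks a policy $\beta_j$ from
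\[
\mathcal B_j:=\{(s_j,c_j):s_j,c_j\geq0,\ s_j+c_j\leq R_j\}.
\]
It reports the current state at Poisson rate $s_j$ while $x(t)=1$ and at rate $c_j$ while $x(t)=0$. Reports arrive instantly, and the two streams are independent given the source. Together they form one stream with rates $s:=s_1+s_2$ and $c:=c_1+c_2$.

The receiver has two estimators. Under the ZOH estimator $\sigma_s$, the estimate $\hat x(t)$ is the last reported state, or $0$ if there has been no report. Under the default estimator $\sigma_d$, it is always~$0$. Let $p_{ab}$ be the long-run expected fraction of time during which $(x(t),\hat x(t))=(a,b)$. The senders and the receiver earn
\begin{gather*}
J_1=p_{01}+p_{11},\qquad J_2=p_{00}+p_{10}=1-J_1,\\
J_R=q\,p_{00}+(1-q)\,p_{11},
\end{gather*}
where $q\in(0,1)$. We assume $q\pi_0>(1-q)\pi_1$, or equivalently
\[
m:=\frac{q\mu}{1-q}-\lambda>0.
\]
This constant is called $c_{\min}$ in~\cite{GB-two,GB-one}.

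\subsection{Average Utilities and the Participation Constraint}

Under $\sigma_d$, and also under $\sigma_s$ if $s=0$, the estimate never leaves~$0$. Then $J_1=0$ and $J_R=q\pi_0$. The remaining case is described by the strictly increasing function
\[
g(r):=\frac{r}{r+\Lambda}\in[0,1),\qquad r\geq0.
\]

\begin{lemma}\label{lem:flow}
Under $\sigma_s$ with $s>0$, we have $J_1>0$ and
\begin{align}
\frac{J_2}{J_1}&=\frac{\mu}{\lambda}\cdot\frac{g(c)}{g(s)},
\label{eq:odds}\\
J_R-q\pi_0&=(1-q)\,\frac{c-m}{c+\Lambda}\,J_1.
\label{eq:gain}
\end{align}
\end{lemma}

\begin{proof}
The pair $(x,\hat x)$ is a finite CTMC in which $(1,1)$ is reachable from every state. Hence $(p_{ab})$ is its unique stationary distribution, and $J_1\geq p_{11}>0$. Balance at the two states with a wrong estimate reads $(\lambda+c)p_{01}=\mu p_{11}$ and $(\mu+s)p_{10}=\lambda p_{00}$, that is,
\[
p_{01}=\frac{\mu J_1}{c+\Lambda},\qquad
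p_{10}=\frac{\lambda J_2}{s+\Lambda}.
\]
The estimate switches up as often as it switches down, so $s\,p_{10}=c\,p_{01}$. This is~\eqref{eq:odds}. Since $\pi_0=p_{00}+p_{01}$, we also have $J_R-q\pi_0=(1-q)J_1-p_{01}$. This is~\eqref{eq:gain}, because $\mu=(1-q)(m+\Lambda)$.
\end{proof}

The participation constraint (PC) asks that $\sigma_s$ give the receiver at least $q\pi_0$. As in~\cite{GB-two}, the receiver's response $\sigma^*(\beta_1,\beta_2)$ is $\sigma_s$ if the PC holds and $(s,c)\neq(0,0)$, and is $\sigma_d$ otherwise. For $s>0$, identity~\eqref{eq:gain} shows that the PC means $c\geq m$. Once the receiver has responded, we therefore have
\begin{equation}\label{eq:positive}
J_1>0\quad\Longleftrightarrow\quad s>0\ \text{ and }\ c\geq m.
\end{equation}
On this region, \eqref{eq:odds} and $J_1+J_2=1$ show that $J_2$ is a strictly increasing function, and $J_1$ a strictly decreasing function, of the \emph{score} $g(c)/g(s)$.

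\subsection{Stackelberg Game Formulation}

\begin{definition}
A pure-strategy Stackelberg equilibrium consists of the receiver's response $\sigma^*$, a map $\beta_1^*:\mathcal B_2\to\mathcal B_1$ that maximizes $J_1$ against every $\beta_2$ given $\sigma^*$, and a policy $\beta_2^*\in\mathcal B_2$ that maximizes $J_2$ given both responses. Its outcome is the triple $(\beta_1,\beta_2,\sigma)$ actually played.
\end{definition}

We call sender~2 the leader and sender~1 the follower. Their payoffs sum to one, so the leader's problem does not depend on which best response the follower selects.

\section{Equilibrium Characterization}

\subsection{Sender 1's Best Response}

For $\beta_2=(s_2,c_2)$, put $\delta:=\max\{m-c_2,0\}$. We call $\beta_2$ \emph{blocking} if $R_1<\delta$, or if $R_1=\delta$ and $s_2=0$.

\begin{lemma}\label{lem:br}
Against a blocking policy, every $\beta_1\in\mathcal B_1$ gives $J_1=0$. Against any other policy, $(R_1-\delta,\delta)$ is the unique best response, and it gives $J_1>0$.
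\end{lemma}

\begin{proof}
By~\eqref{eq:positive}, $J_1>0$ exactly when $c_1\geq\delta$ and $s_1+s_2>0$. Such a policy exists in $\mathcal B_1$ exactly when $\beta_2$ is not blocking. Among these policies, $(R_1-\delta,\delta)$ has both the largest $s_1$ and the smallest $c_1$, so it alone minimizes the score.
\end{proof}

\subsection{Sender 2's Optimal Policy}

Let $\phi(r):=r(r+\Lambda-m)$ and $\psi:=m(m+\Lambda)$. The monic quadratic $\phi-\psi$ takes the value $-m^2$ at $m$, so $m$ lies strictly between its roots. The larger root is
\[
R_1^{\mathrm{crit}}:=\tfrac12\Bigl(m-\Lambda+\sqrt{\Lambda^2+2m\Lambda+5m^2}\Bigr).
\]
Thus, for $R_1>m$, we have $\phi(R_1)>\psi$ exactly when $R_1>R_1^{\mathrm{crit}}$, and we set
\[
R_2^{\mathrm{crit}}:=
\begin{cases}
\dfrac{m\,\phi(R_1)}{\phi(R_1)-\psi},&R_1>R_1^{\mathrm{crit}},\\[1.5ex]
+\infty,&m<R_1\leq R_1^{\mathrm{crit}}.
\end{cases}
\]
Since $\psi>0$, this threshold exceeds $m$.

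\begin{theorem}\label{thm:eq}
For all $R_1,R_2\geq0$, the following list gives exactly the pure-strategy equilibrium outcomes.
\begin{enumerate}
\item For $R_1\leq m$, they are the triples $(\beta_1,\beta_2,\sigma^*(\beta_1,\beta_2))$ in which $\beta_2\in\mathcal B_2$ is blocking and $\beta_1\in\mathcal B_1$ is arbitrary. Each has $J_1=0$ and $J_2=1$, and one of them is $((0,0),(0,0),\sigma_d)$.
\item For $R_1>m$, consider silence and intervention,
\begin{align*}
\mathcal O_{\mathrm s}&:=\bigl((R_1-m,m),(0,0),\sigma_s\bigr),\\
\mathcal O_{\mathrm i}&:=\bigl((R_1,0),(0,R_2),\sigma_s\bigr).
\end{align*}
The set of outcomes is $\{\mathcal O_{\mathrm s}\}$ if $R_2<R_2^{\mathrm{crit}}$, is $\{\mathcal O_{\mathrm s},\mathcal O_{\mathrm i}\}$ if $R_2=R_2^{\mathrm{crit}}$, and is $\{\mathcal O_{\mathrm i}\}$ if $R_2>R_2^{\mathrm{crit}}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1.} By Lemma~\ref{lem:br}, blocking policies give $J_2=1$ and leave the follower indifferent, while all other policies give $J_2<1$. For $R_1\leq m$, the policy $(0,0)$ is blocking, so the blocking policies are exactly the optimal ones. If both senders are silent, then $\sigma^*=\sigma_d$ by definition.

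\emph{Part 2.} No policy is blocking, since $R_1>m\geq\delta$. The follower's response produces $c=\max\{m,c_2\}$ and $s+c=R_1+s_2+c_2$. For a fixed sum $s+c$, the score increases with $c$. It is therefore the larger of its values at $c=m$ and at $c=c_2$:
\begin{equation}\label{eq:max}
\max\left\{\frac{g(m)}{g(R_1-m+s_2+c_2)},\
\frac{g(c_2)}{g(R_1+s_2)}\right\}.
\end{equation}
The leader maximizes this score, and so may maximize each term separately and keep the better result. On $\mathcal B_2$, the first term is maximized only at $(0,0)$ and the second only at $(0,R_2)$, with values
\[
A:=\frac{g(m)}{g(R_1-m)},\qquad B:=\frac{g(R_2)}{g(R_1)}.
\]
Hence the optimal policies are $(0,0)$ alone if $B<A$, exactly these two if $B=A$, and $(0,R_2)$ alone if $B>A$.

Comparing $B$ with $A$ means comparing $g(R_2)$ with $A\,g(R_1)$. Write $\phi=\phi(R_1)$. Since $(R_1-m)(R_1+\Lambda)=\phi-m\Lambda$,
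\begin{align*}
A\,g(R_1)&=\frac{m\phi}{(m+\Lambda)(R_1-m)(R_1+\Lambda)}\\
&=\frac{m\phi}{m\phi+\Lambda(\phi-\psi)}.
\end{align*}
If $\phi\leq\psi$, this positive number is at least $1$ and so exceeds $g(R_2)$. If $\phi>\psi$, it equals $g(R_2^{\mathrm{crit}})$. Either way, $B-A$ has the sign of $R_2-R_2^{\mathrm{crit}}$.

Silence has $\delta=m$, and intervention with $R_2\geq R_2^{\mathrm{crit}}>m$ has $\delta=0$. Lemma~\ref{lem:br} gives the follower's policies in $\mathcal O_{\mathrm s}$ and $\mathcal O_{\mathrm i}$. It also gives $J_1>0$, so the receiver uses $\sigma_s$.
\end{proof}

The two terms of~\eqref{eq:max} correspond to the two limits on how far the follower can lower $c$. Where the receiver's requirement $c\geq m$ is the binding one, everything that the leader spends ends up as additional state-$1$ rate, so spending nothing is best. Where the leader's own contribution $c\geq c_2$ is binding, the follower cannot undo further state-$0$ reports, so sending as many as possible is best.

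\section{Receiver Benefit from Competition}

The benchmark in~\cite{GB-two} gives the combined budget to sender~1. It is the game with budgets $(R_1+R_2,0)$.

\begin{theorem}\label{thm:gain}
The receiver earns $q\pi_0$ in the benchmark and at every equilibrium outcome except $\mathcal O_{\mathrm i}$. The latter is an equilibrium outcome exactly when $R_1>m$ and $R_2\geq R_2^{\mathrm{crit}}$, and then it gives
\[
J_R-q\pi_0=\frac{(1-q)\lambda R_1(R_2-m)}
{\Lambda(\mu R_2+\lambda R_1+R_1R_2)}>0.
\]
At $R_2=R_2^{\mathrm{crit}}$, both senders are indifferent between $\mathcal O_{\mathrm s}$ and $\mathcal O_{\mathrm i}$, while the receiver strictly prefers $\mathcal O_{\mathrm i}$.
\end{theorem}

\begin{proof}
Identity~\eqref{eq:gain} also holds under $\sigma_d$ and when $s=0$, since both sides then vanish. Every outcome in Theorem~\ref{thm:eq} other than $\mathcal O_{\mathrm i}$ has $J_1=0$ or $c=m$, and hence $J_R=q\pi_0$. This covers the benchmark, where the leader's budget is zero. The conditions for $\mathcal O_{\mathrm i}$ come from Theorem~\ref{thm:eq}. At that outcome, $(s,c)=(R_1,R_2)$ with $R_2>m$, and~\eqref{eq:odds} gives
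\begin{align*}
J_1&=\frac{\lambda g(R_1)}{\lambda g(R_1)+\mu g(R_2)}\\
&=\frac{\lambda R_1(R_2+\Lambda)}{\Lambda(\mu R_2+\lambda R_1+R_1R_2)}.
\end{align*}
Substitution in~\eqref{eq:gain} gives the stated gain. At $R_2=R_2^{\mathrm{crit}}$, the two outcomes have the same score $A=B$, and hence the same sender payoffs.
\end{proof}

\section{Numerical Results}

The score allows the first example of~\cite{GB-two} to be checked by hand. Take $\lambda=2$, $\mu=3$, $q=1/2$, and $R_1=2$, so that $m=1$ and $g(r)=r/(r+5)$. Then $A=g(1)/g(1)=1$ and $B=g(R_2)/g(2)$, which shows at once that $R_2^{\mathrm{crit}}=2$.

For $R_2\leq2$, the equilibrium score is $1$, and~\eqref{eq:odds} gives $J_1=2/5$. At $R_2=2$, identity~\eqref{eq:gain} shows that intervention raises $J_R$ from $0.3$ to $0.3+1/35\approx0.3286$. As $R_2\to\infty$, the score tends to $7/2$, so $J_1\to0.16$ and $J_R\to0.38$. All of these values agree with those reported in~\cite{GB-two}.

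\section{Conclusion}

We reproved the equilibrium and receiver-benefit theorems of~\cite{GB-two} under their original assumptions. Whenever the follower earns a positive payoff, flow balance reduces the senders' conflict to the score $g(c)/g(s)$. For $R_1>m$, the two lower bounds on the state-$0$ rate turn this score into a maximum of two monotone terms. Their maximizers are silence and full-budget intervention, and one comparison of their values yields both thresholds.

\end{document}
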